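# Sharp Overshooting Theorems for Zerofinders of Real-Rooted Polynomials

Claude

*Autonomous unpublished manuscript*

**1. INTRODUCTION.** When a polynomial \(p(x)\) of degree \(n\) has only real zeros, Newton's method approaches the smallest one monotonically from the left, but it does so slowly if other zeros are nearby. The usual remedy is to move from \(\bar x\) to

\[
\bar x-m\,\frac{p(\bar x)}{p'(\bar x)},
\]

as if the smallest zero had multiplicity \(m\). The new point may lie beyond that zero, and one wants to know how far.

Melman and Gragg [10] studied this question in an optimization framework, in which a zerofinder is identified with the constraints that its data impose on the zeros. For Newton's and Ostrowski's methods, which use one constraint, they bounded the magnified step by a weighted mean of the two smallest zeros. For three methods with two constraints they treated only two simple zeros with equal weights.

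We obtain the best possible multiplicity for any number of constraints and any weights. Let \(\xi_1<\cdots<\xi_k\) be the first \(k\) distinct zeros, with multiplicities \(q_j\), and let \(\theta_j\) be positive weights with sum 1 and nonincreasing ratios \(\theta_j/q_j\). (Other weights reduce to these.) Consider a method with \(r\ge2\) constraints that are admissible in the sense of section 3. It may use, for instance, the values of \(p\) and of consecutive derivatives at any points to the left of \(\xi_1\). We prove that its step for a multiplicity \(m\) in \([1,n)\) never overshoots \(\sum\theta_j\xi_j\) if

\[
m\le\Big(\sum_{j=1}^k\frac{\theta_j^2}{q_j}\Big)^{-1}.
\]

This threshold does not depend on the method. It cannot be raised for any such method in any degree \(n\ge q_1+\cdots+q_k+r-1\). We also find the exact thresholds for Newton's and Ostrowski's methods, and we give a stronger bound for methods that use several derivatives of \(p'/p\) at one point.

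Section 2 fixes the notation, section 3 defines the methods and their magnified steps, and section 4 contains the overshooting theorems.

**2. PRELIMINARIES.** Throughout, \(p(x)\) is monic of degree \(n\) and has only real zeros. Its distinct zeros are \(\xi_1<\cdots<\xi_s\), with multiplicities \(q_1,\dots,q_s\). Following [10], we write

\[
\alpha_x=\sum_{j=1}^s q_j(x-\xi_j),\qquad
\beta_x=\sum_{j=1}^s\frac{q_j}{x-\xi_j}=\frac{p'(x)}{p(x)},\qquad
\gamma_x=\sum_{j=1}^s\frac{q_j}{(x-\xi_j)^2}.
\]

We fix \(k\le s\) and nonnegative weights \(\theta_1,\dots,\theta_k\) with sum 1 and \(\theta_k>0\), and we set \(Q=q_1+\cdots+q_k\).

Using a device of Moriguti [11], we form the least concave majorant on \([0,Q]\) of the origin and the points \((q_1+\cdots+q_j,\ \theta_1+\cdots+\theta_j)\). Let \(w_j\) be its increment over the \(j\)th subinterval. The \(w_j\) are positive, their sum is 1, and the ratios \(w_j/q_j\) are nonincreasing. If the ratios \(\theta_j/q_j\) are already nonincreasing, then \(w_j=\theta_j\). Summation by parts gives

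\[
\sum_{j=1}^k w_jt_j\le\sum_{j=1}^k\theta_jt_j\qquad(t_1\le\cdots\le t_k).\tag{1}
\]

Equality holds if \(t_j\) is a function of \(w_j/q_j\), because every corner of the majorant is one of the given points.

For positive \(\sigma\ne1\) we define

\[
M_\sigma=\Big(\sum_{j=1}^k w_j^{\sigma}q_j^{1-\sigma}\Big)^{1/(1-\sigma)},\qquad M_\infty=\frac{q_1}{w_1}.
\]

These are power means of the numbers \(q_j/w_j\) with weights \(w_j\), and \(1\le M_\sigma\le Q\).

**3. ZEROFINDERS.** A method is specified by an open interval \(I\) containing the zeros and by infinitely differentiable functions \(u_1,\dots,u_r\) on \(I\), which we call its constraints. Its data are \(n\) and the sums \(\sum_j q_ju_i(\xi_j)\). The ordinary step minimizes the smallest zero over all polynomials that have these data and have their zeros in \(I\).

To magnify the step, fix a real number \(m\) with \(1\le m<n\). List the elements of \(\{0,1,\dots,n\}\cup\{m\}\) as \(0=\lambda_0<\cdots<\lambda_N=n\), and put \(\mu_j=\lambda_j-\lambda_{j-1}\). A *model* consists of points \(\zeta_1\le\cdots\le\zeta_N\) in \(I\), carrying the masses \(\mu_j\), such that

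\[
\sum_{j=1}^N\mu_ju_i(\zeta_j)=\sum_{j=1}^s q_ju_i(\xi_j)\qquad(i=1,\dots,r).
\]

For integer \(m\), the models are the zero sets of the polynomials with the same data as \(p\). For other \(m\), one zero may split into two fractional parts. In both cases the zeros of \(p\) form a model.

The points with \(\lambda_j\le m\) make up the *head* of the model, which has mass \(m\). The others make up its *tail*. The *\(m\)-fold step* leads to

\[
S_m=\inf\{z:\ \text{some model has its entire head at } z\}.
\]

The data may rule out all such models. In that case we let \(S_m\) be the supremum of \(\zeta_1\) over all models, so that the step goes as far as the first point of a model can lie. The ordinary step is \(S_1\).

The *counting function* of a model assigns to \(t\) the total mass in \((-\infty,t]\). Let \(G\) be the span of \(u_1',\dots,u_r'\). If two finite systems of masses with the same total have counting functions \(F\) and \(H\), then integration by parts shows that they have the same data exactly when

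\[
\int_I g\,(F-H)\,dt=0\qquad(g\in G).\tag{2}
\]

**Newton's and Ostrowski's methods.** Take \(\bar x<\xi_1\), \(I=(\bar x,\infty)\), and the single constraint \((t-\bar x)^{-\nu}\) with \(\nu>0\). The infimum is approached by sending the tail to infinity, so

\[
S_m=\bar x+m^{1/\nu}\Big(\sum_{j=1}^s\frac{q_j}{(\xi_j-\bar x)^\nu}\Big)^{-1/\nu}.\tag{3}
\]

This is the Newton step \(\bar x-m/\beta_{\bar x}\) when \(\nu=1\), and the Ostrowski step \(\bar x+\sqrt{m/\gamma_{\bar x}}\) when \(\nu=2\).

**Methods with several constraints.** For \(r\ge2\), we call a method *admissible* if every linear combination \(g\) of \(u_1',\dots,u_r'\) whose coefficients are not all zero has the following properties:

- (A1) \(g\) has at most \(r-1\) zeros in \(I\), counted with multiplicity;
- (A2) if \(g\) has \(r-1\) zeros, then \(|g|\) is convex to the left of the smallest one.

By linear algebra, some nonzero \(g\) in \(G\) vanishes at any \(r-1\) prescribed points, repetitions allowed. By (A1), it has no further zeros.

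Let \(I=(\bar x,\infty)\) with \(\bar x<\xi_1\), and let \(x_i\le\bar x\) be distinct points. Three natural kinds of data are:

(a) the values \(p(x_i),\dots,p^{(r_i-1)}(x_i)\), for which the constraints are \(\log(t-x_i)\) and \((t-x_i)^{-j}\) with \(1\le j<r_i\);

(b) the values of \(p'/p\) and its first \(r_i-1\) derivatives at \(x_i\), for which the constraints are \((t-x_i)^{-j}\) with \(1\le j\le r_i\);

(c) the sums belonging to the constraints \((t-\bar x)^{-\nu_i}\), for distinct positive \(\nu_i\).

Each may be supplemented with the \(\ell\ge0\) coefficients of \(p\) that follow the leading one, that is, with the constraints \(t,\dots,t^\ell\). The Laguerre, discrete Laguerre, and improved Newton methods of [10] are the instances of (b) with data \((\beta_{\bar x},\gamma_{\bar x})\), \((\beta_{x_0},\beta_{x_1})\), and \((\alpha_{\bar x},\beta_{\bar x})\), respectively. Methods of higher order were derived from the optimization idea by Foster [2], and the discrete Laguerre method is analyzed in [15].

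**Lemma 1.** *Every method of type (a), (b), or (c), with or without the supplement, is admissible if it has \(r\ge2\) constraints in all.*

*Proof.* We use two classical facts [12, Part V, chap. 1]. A nontrivial sum \(\sum_i P_i(\rho)e^{x_i\rho}\), with distinct \(x_i\) and polynomials \(P_i\) of degree less than \(r_i\), has at most \(\sum r_i-1\) real zeros. Also, a Laplace transform has no more real zeros inside its interval of convergence, counted with multiplicity, than the nonzero function being transformed has sign changes.

Write \(g=P+h\), where \(P\) is a polynomial of degree less than \(\ell\) and

\[
h(t)=\int_0^\infty e^{-\rho t}\phi(\rho)\,d\rho .
\]

In the three cases, \(\phi\) is \(\sum P_i(\rho)e^{x_i\rho}\), \(\rho\sum P_i(\rho)e^{x_i\rho}\), and \(e^{\bar x\rho}\sum a_i\rho^{\nu_i}\), respectively.

If \(\phi=0\), then \(g=P\) and (A1) is clear. If it has \(r-1\) zeros, then to the left of them \(|g|\) is a constant times a product of positive, decreasing, linear functions, and is therefore convex.

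Otherwise, \(\phi\) has at most \(r-\ell-1\) positive zeros (in case (c), use \(\log\rho\) as the variable). Hence each \(h^{(j)}\) has at most \(r-\ell-1\) zeros in \(I\), and it tends to 0 at infinity. Since \(g^{(j)}=h^{(j)}\) for \(j\ge\ell\), Rolle's theorem shows that \(g^{(j)}\) has at most \(N_j=r-1-\min\{j,\ell\}\) zeros. This proves (A1).

Now let \(g\) have \(r-1\) zeros and be positive to the left of the smallest one, \(\tau\). We apply Rolle's theorem again, counting infinity as an additional zero of \(g^{(j)}\) when \(j\ge\ell\). It provides \(N_1\) zeros of \(g'\) in \([\tau,\infty)\), the smallest of which we call \(\tau'\), and then \(N_2\) zeros of \(g''\) in \([\tau',\infty)\). There can be no others. (If \(N_1=0\), then \(\ell=1\), and we take \(\tau'=\infty\).) To the left of \(\tau'\), the function \(g'\) is thus negative and monotone, and it tends to 0 at \(\tau'\). Therefore \(g''>0\) there, which proves (A2). ∎

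**4. OVERSHOOTING THEOREMS.** For Newton's method, a double step does not pass the first critical point [13, Theorem 5.5.9]. Melman extended this to other multipliers [7, 9] and studied Newton-like and Ostrowski-like methods in [8].

With two constraints, sums of extreme zeros are bounded in [14] and [4]. When only a mean and a variance are prescribed, the constant \(M_2\) comes from the Cauchy–Schwarz inequality, and its analogue for probability distributions appears in [5, Corollary 1]. Worst-case distributions under higher moment constraints are studied in [6], where the masses are arbitrary. We know of no earlier result that gives a sharp threshold for weighted means of zeros under three or more constraints.

We begin with one constraint, where Hölder's inequality suffices.

**Theorem 1 (Newton's and Ostrowski's Methods).** *Let \(\bar x<\xi_1\), \(\nu>0\), and \(\sigma=\nu/(\nu+1)\). The point (3) satisfies*

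\[
S_m\le\sum_{j=1}^k\theta_j\xi_j\qquad\text{for } m\le M_\sigma .
\]

*If \(m>M_\sigma\), then in every degree \(n\ge Q\) the inequality fails for some polynomial with the given \(q_1,\dots,q_k\).*

*Proof.* Put \(d_j=\xi_j-\bar x\). Since \(\sigma=\nu(1-\sigma)\), we have

\[
\sum_{j=1}^k w_j^\sigma q_j^{1-\sigma}
=\sum_{j=1}^k(w_jd_j)^\sigma(q_jd_j^{-\nu})^{1-\sigma}
\le\Big(\sum_{j=1}^k w_jd_j\Big)^\sigma\Big(\sum_{j=1}^k q_jd_j^{-\nu}\Big)^{1-\sigma}.
\]

Together with (1), this gives the bound. For \(d_j=(q_j/w_j)^{1-\sigma}\), equality holds both here and in (1). We can approach this configuration with strictly increasing \(d_j\) while sending the remaining zeros to infinity, which proves the second claim. ∎

For the weights \(1-\theta\) and \(\theta\), with \(\theta\le q_2/(q_1+q_2)\), the constants \(M_{1/2}\) and \(M_{2/3}\) reproduce Theorems 1 and 2 of [10]. For larger \(\theta\) the best multiplicity is \(q_1+q_2\), which exceeds the one given there.

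With several constraints there is in general no formula for \(S_m\), so we compare models through their counting functions. Counting sign changes is a standard technique for Chebyshev systems [3], and the alternation of simple and multiple zeros in extremal polynomials is familiar from Arnold's work [1]. In the next three lemmas the method is assumed to be admissible.

**Lemma 2.** *Let positive masses \(m_0,\dots,m_r\) be placed at points \(y_0\le y_1<y_2\le y_3<\cdots\) of \(I\). The even-numbered points can be moved strictly to the left and the odd-numbered points strictly to the right, by arbitrarily small amounts, without changing the sums \(\sum_jm_ju_i(y_j)\).*

*Proof.* Suppose first that the points are distinct. By (A1), the linear system

\[
\sum_{j=0}^r m_j\,g(y_j)\,\dot y_j=0\qquad(g\in G)
\]

for the velocities \(\dot y_j\) has rank \(r\). Choose \(g\) to vanish at all the points except \(y_j\) and \(y_{j+1}\). Its values at these two points are nonzero and have the same sign. It follows that the components of a nontrivial solution are nonzero and alternate in sign.

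The normalization \(\dot y_0<0\), \(\sum|\dot y_j|=1\) now defines a smooth flow that preserves the sums and widens each gap \(y_{2j+1}-y_{2j}\). Let \(\delta>0\) be less than half of each of the other gaps and less than half the distance from the points to the ends of \(I\). The flow exists up to time \(\delta\) and produces a total displacement \(\delta\).

If some points coincide, we approximate them by distinct points, use the same \(\delta\), and pass to a convergent subsequence. The limiting displacement preserves the sums and has total size \(\delta\), and no point moves in the wrong direction.

Suppose that some point stays fixed. The change \(D\) in the counting function is nonzero and consists of at most \(r\) blocks of constant sign, so it has at most \(r-1\) sign changes. Choose \(g\) with simple zeros at these sign changes and its remaining zeros to the right of all the points. Then \(gD\) has constant sign, contrary to (2). ∎

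The next lemma is where we use the fact that multiplicities are integers.

**Lemma 3.** *Let \(F\) and \(H\) be the counting functions of two models whose points do not exceed \(b\in I\), and let \(c\) be the position of the first tail point of \(H\). At least one of the following holds.*

*(i) \(H\) has \(r\) different tail points at positions \(c=y_1<y_2\le y_3<y_4\le\cdots\). Each even-numbered one lies strictly to the right of its predecessor in the model. Each odd-numbered one lies strictly to the left of \(b\) and of its successor, if it has one.*

*(ii) Some \(g\in G\) has \(r-1\) zeros, the smallest of which is \(c\), is positive to the left of \(c\), and satisfies*

\[
\int_{t<c}g\,(F-H)\,dt\le0 .
\]

*Proof.* The function \(D=F-H\) is a right-continuous step function that vanishes for \(t\ge b\). Put \(\tau_1=c\). For \(i\ge2\), let \(\tau_i\) be the smallest \(t\ge\tau_{i-1}\) with \((-1)^iD(t)>0\), as long as there is one. Then \(\tau_1\le\tau_2<\tau_3<\cdots\), and \(\tau_i<b\) for \(i\ge2\). Moreover, \((-1)^iD\ge0\) from \(\tau_i\) up to the next term of the sequence, or from \(\tau_i\) onward if it is the last term.

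Suppose that the sequence has fewer than \(r\) terms. Choose \(g\) to vanish at these terms (doubly at \(c\) if \(\tau_1=\tau_2\)), to have its remaining zeros to the right of \(b\), and to be positive to the left of \(c\). Then \(gD\ge0\) for \(t\ge c\), and (2) yields (ii).

Suppose instead that \(\tau_r\) exists. For odd \(i\le r\), let \(y_i\) be the last point of \(H\) not exceeding \(\tau_i\). For even \(i\le r\), let \(y_i\) be the first point of \(H\) to the right of \(\tau_i\), which exists because \(H(\tau_i)<F(\tau_i)\le n\).

From \(\tau_2\) onward both counting functions exceed \(m\), so they take integer values. For even \(i<r\) we therefore have

\[
H(\tau_{i+1})\ge F(\tau_{i+1})+1\ge F(\tau_i)+1\ge H(\tau_i)+2 .
\]

All points of \(H\) to the right of \(c\) have mass 1, so at least two of them lie in \((\tau_i,\tau_{i+1}]\). Thus \(y_i\) and \(y_{i+1}\) are different points of the model, with \(y_i\le y_{i+1}\). For odd \(i<r\) we have \(y_i\le\tau_i\le\tau_{i+1}<y_{i+1}\). This gives (i). ∎

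Lemma 3 yields a test for optimality:

(∗) *If a model has its entire head at \(z\) and at most \(r-2\) points strictly to the right of its first tail point, then \(S_m=z\).*

Indeed, (i) is impossible for such a model \(H\), so (ii) holds for every model \(F\). If \(F\) had its entire head at \(z'<z\), we would have \(F\ge H\) to the left of \(c\) and \(F>H\) on \([z',z)\), contradicting (ii).

**Lemma 4.** *Let \(z\in I\) and \(z<S_m\). There are \(c>z\) and \(g\in G\) such that \(g\) has \(r-1\) zeros, the smallest of which is \(c\), and is positive to the left of \(c\), and such that the function*

\[
f(t)=\int_t^c g(y)\,dy\quad(t<c),\qquad f(t)=0\quad(t\ge c)
\]

*satisfies*

\[
\sum_{j=1}^s q_jf(\xi_j)<m\,f(z).\tag{4}
\]

*Proof.* In either case of the definition of \(S_m\), some model lies entirely to the right of \(z\), and no model has its entire head at \(z\). Choose \(b\in I\) larger than all points of the former model and all zeros of \(p\). The models contained in \([z,b]\) form a nonempty compact set. Let \(H\) be one that minimizes the sum of the positions of the head points, and let \(y_0\) be its first head point strictly to the right of \(z\).

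Apply Lemma 3, with \(F\) the counting function of the zeros of \(p\). We have \(z<y_0\le c\). If (i) held, Lemma 2 would let us move \(y_0,y_1,\dots,y_r\) slightly, preserving the data and the order of the points and staying in \([z,b]\). The only head point to move would be \(y_0\), and it would move to the left. This contradicts minimality.

Hence (ii) holds, and

\[
\sum_{j=1}^s q_jf(\xi_j)=\int_{t<c}gF\,dt\le\int_{t<c}gH\,dt=\sum_{\lambda_j\le m}\mu_jf(\zeta_j)<m\,f(z).
\]

The last inequality holds because \(f\) is nonincreasing and \(f(y_0)<f(z)\). ∎

We can now prove the main result.

**Theorem 2 (Methods with Several Constraints).** *For every admissible method with \(r\ge2\) constraints, and every \(m\) with \(1\le m<n\),*

\[
S_m\le\sum_{j=1}^k\theta_j\xi_j\qquad\text{whenever}\qquad m\le M_2=\Big(\sum_{j=1}^k\frac{w_j^2}{q_j}\Big)^{-1}.
\]

*Proof.* By (1), it is enough to prove that \(S_m\le z\) for \(z=\sum w_j\xi_j\). Suppose that \(z<S_m\), and take \(f\) from Lemma 4. To the left of \(c\), property (A2) gives

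\[
\big(2ff''-f'^2\big)'=2ff'''=-2fg''\le0 .
\]

The expression in parentheses tends to 0 at \(c\), so it is nonnegative to the left of \(c\). This means that \(\sqrt f\) is convex there. Since \(\sqrt f\) decreases to 0 at \(c\) and vanishes afterward, it is convex on all of \(I\). Jensen's inequality, the Cauchy–Schwarz inequality, and (4) now give

\[
f(z)\le\Big(\sum_{j=1}^k w_j\sqrt{f(\xi_j)}\Big)^2\le\frac1{M_2}\sum_{j=1}^k q_jf(\xi_j)<\frac m{M_2}\,f(z).
\]

This is impossible for \(m\le M_2\). ∎

For two simple zeros and \(0<\theta\le1/2\), the theorem says that the step with multiplicity \(1/((1-\theta)^2+\theta^2)\) never overshoots \((1-\theta)\xi_1+\theta\xi_2\).

For an integer \(m\), it says that the \(m\)-fold step never overshoots the mean of the \(m\) smallest zeros, counted with multiplicity. If the data allow a smallest zero of multiplicity at least \(m\), then \(S_m\) is the best lower bound on that mean that these data can give. This extends to all admissible methods the remark on double zeros at the end of [10, sec. 4].

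When \(r=2\), the test (∗) shows that a model with its head at one point and its tail at one point determines \(S_m\). To find it, we divide \(n\) and the data by \(m\) in the formula for the ordinary step. For the improved Newton method such a model always exists. Indeed, if the head moves from the mean of the zeros toward \(\bar x\) while the tail preserves \(\alpha_{\bar x}\), the sum of the reciprocal distances to \(\bar x\) grows from \(n^2/|\alpha_{\bar x}|\le|\beta_{\bar x}|\) to infinity. For \(m\) as in Theorem 2 we obtain

\[
\bar x-\frac{2\alpha_{\bar x}\beta_{\bar x}}{\alpha_{\bar x}\beta_{\bar x}-n(n-2m)+\sqrt{(\alpha_{\bar x}\beta_{\bar x}-n^2)(\alpha_{\bar x}\beta_{\bar x}-(n-2m)^2)}}\cdot\frac m{\beta_{\bar x}}\le\sum_{j=1}^k\theta_j\xi_j .
\]

For \(x_0<x_1<\xi_1\), the substitution \(t\mapsto-1/(t-x_0)\) preserves the order of the zeros. It turns the discrete Laguerre constraints at \(x_0\) and \(x_1\) into those of the improved Newton method at \(-1/(x_1-x_0)\). It turns the Laguerre constraints at \(x_0\) into \(t\) and \(t^2\), which are admissible on the whole line. Applying Theorem 2 in the new variable, we find that the closed-form \(m\)-fold versions of both methods do not pass

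\[
x_0+\Big(\sum_{j=1}^k\frac{\theta_j}{\xi_j-x_0}\Big)^{-1}\le\sum_{j=1}^k\theta_j\xi_j .
\]

Theorems 3 and 4 of [10] follow by taking \(m=2\) and equal weights on two simple zeros.

One might expect that more constraints would permit a larger multiplicity. The next theorem shows that they do not.

**Theorem 3 (Sharpness).** *Fix an admissible method with \(r\ge2\) constraints, weights \(\theta_1,\dots,\theta_k\), multiplicities \(q_1,\dots,q_k\), and a degree \(n\ge Q+r-1\). For every \(m\) with \(M_2<m<n-r+2\), there is a polynomial of degree \(n\), with all its zeros in \(I\) and the given \(q_1,\dots,q_k\), for which the infimum defining \(S_m\) is attained and*

\[
S_m>\sum_{j=1}^k\theta_j\xi_j .
\]

*Proof.* Put \(n'=n-r+2\), so that \(n'>Q\ge M_2\). Place the masses \(q_j\) at \(t_j=-w_j/q_j\) and the mass \(n'-Q\) at 0. This system has a mean \(\bar t\) and a positive variance \(V\). The equations

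\[
ma+(n'-m)e=\sum_{j=1}^k q_jt_j,\qquad ma^2+(n'-m)e^2=\sum_{j=1}^k q_jt_j^2\tag{5}
\]

have exactly one solution with \(a<e\). In it, \(a=\bar t-\sqrt{V(n'-m)/m}\), which increases strictly with \(m\).

The right-hand sides of (5) are \(-1\) and \(1/M_2\). For \(m=M_2\) the solution is therefore \(a=-1/M_2\), \(e=0\). By the equality case of (1), we also have \(\sum\theta_jt_j=-1/M_2\). For the given \(m\) it follows that

\[
a>\sum_{j=1}^k\theta_jt_j .\tag{6}
\]

We perturb the \(t_j\) slightly so that \(t_1<\cdots<t_k<0\) and the corresponding solution of (5) still satisfies (6).

Fix points \(c<c_3<\cdots<c_r\) in \(I\) (only \(c\) if \(r=2\)). For small \(\varepsilon>0\), let \(p\) have the zeros \(c+\varepsilon t_j\) with multiplicities \(q_j\), the zero \(c\) with multiplicity \(n'-Q\), and the simple zeros \(c_3,\dots,c_r\). We seek a model with its head at \(c+\varepsilon a\), tail mass \(n'-m\) at \(c+\varepsilon e\), and unit masses at \(c_i+\varepsilon^2\eta_i\), where \(a\), \(e\), and the \(\eta_i\) are now unknowns.

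By (A1), we may replace the \(u_i\) with linear combinations for which

\[
\big(u_i'(c),\,u_i''(c),\,u_i'(c_3),\dots,u_i'(c_r)\big)
\]

is the \(i\)th unit vector. Let \(E_i\) be the sum of \(u_i\) over the proposed model minus its sum over the zeros of \(p\). By Taylor's theorem, \(E_1/\varepsilon\), \(2E_2/\varepsilon^2\), and \(E_i/\varepsilon^2\) for \(i\ge3\) extend smoothly to \(\varepsilon=0\). There, the vanishing of these functions amounts to (5) together with \(\eta_i=0\).

The Jacobian determinant of this limiting system is \(2m(n'-m)(e-a)\ne0\). The implicit function theorem provides a model for all small \(\varepsilon>0\), with \(a\) close to its value in (6). By (∗), we have \(S_m=c+\varepsilon a\), which exceeds \(c+\varepsilon\sum\theta_jt_j=\sum\theta_j\xi_j\). ∎

**Remark.** The classical critical point theorem for the double Newton step fails for every admissible method once \(n\ge r+2\). In the preceding construction take \(k=q_1=1\) and \(m=2\). As \(\varepsilon\to0\),

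\[
\frac{S_2-c}{\varepsilon}\to-\frac{1+\sqrt{(n'-1)(n'-2)/2}}{n'} .
\]

The corresponding limit for the first critical point is \(-(n'-1)/n'\), which is smaller when \(n'\ge4\).

Although the multiplicity cannot be raised, the mean can be lowered when all the data are taken at one point.

**Theorem 4 (One-Point Methods).** *Let \(\bar x<\xi_1\) and \(I=(\bar x,\infty)\), and let the constraints be \((t-\bar x)^{-1},\dots,(t-\bar x)^{-r}\) with \(r\ge2\). Let \(r/2\le\nu\le r\) and \(\sigma=r/(r-\nu)\), where \(\sigma=\infty\) if \(\nu=r\). If \(1\le m<n\) and \(m\le M_\sigma\), then*

\[
S_m\le\bar x+\Big(\sum_{j=1}^k\frac{\theta_j}{(\xi_j-\bar x)^{\nu}}\Big)^{-1/\nu}.
\]

*Proof.* Define \(z\) in \(I\) by \((z-\bar x)^{-\nu}=\sum w_j(\xi_j-\bar x)^{-\nu}\). By (1), it suffices to show that \(S_m\le z\). Suppose not, and take \(f\) from Lemma 4. In the variable \(\omega=1/(t-\bar x)\), and up to a positive factor,

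\[
f=\int_{\eta_1}^{\omega}\prod_{i=1}^{r-1}(y-\eta_i)\,dy\qquad(\omega\ge\eta_1),
\]

where \(\eta_1\ge\cdots\ge\eta_{r-1}>0\), and \(f=0\) for \(\omega<\eta_1\). With \(v=\omega^{r/2}\), we have for \(\omega\ge\eta_1\)

\[
\frac{df}{dv}=\frac2r\,v\,K(1/v),\qquad K(y)=\prod_{i=1}^{r-1}\big(1-\eta_iy^{2/r}\big).
\]

In this range the factors of \(K\) are nonnegative, decreasing, and convex. Hence \(K\) is convex, and so is \(vK(1/v)\). The calculation in the proof of Theorem 2, with left and right interchanged, shows that \(\sqrt f=\psi(v)\), where \(\psi\) is convex and nondecreasing and \(\psi(0)=0\).

Put \(\kappa=2\nu/r\ge1\). The right derivative of \(\psi^\kappa\) with respect to \(v^\kappa\) is \((\psi/v)^{\kappa-1}\psi'\), which is nondecreasing. Thus \(f^{\nu/r}\) is a convex function of \(\omega^\nu\). Jensen's and Hölder's inequalities give

\[
f(z)^{\nu/r}\le\sum_{j=1}^k w_jf(\xi_j)^{\nu/r}\le\Big(\frac1{M_\sigma}\sum_{j=1}^k q_jf(\xi_j)\Big)^{\nu/r},
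\]

which contradicts (4). ∎

The choice \(\nu=r/2\) keeps the multiplicity \(M_2\) and replaces the arithmetic mean of the distances to the zeros with their power mean of order \(-r/2\). The choice \(\nu=r\), with equal weights on the \(m\) smallest zeros for an integer \(m\), gives

\[
S_m-\xi_1\le(m^{1/r}-1)(\xi_1-\bar x).
\]

For these methods the overshoot is therefore a fraction of the current error that tends to 0 as \(r\) grows, however the other zeros are placed.

**Numerical comparison.** Table 1 lists the thresholds of Theorems 1 and 2 for several choices of weights. The entries are multiplicities: the Newton step is multiplied by the entry, and the Ostrowski step by its square root.

**Table 1.** Largest safe multiplicities for simple zeros (rounded).

| Weights | Newton, \(M_{1/2}\) | Ostrowski, \(M_{2/3}\) | Admissible, \(r\ge2\), \(M_2\) |
|---|---|---|---|
| \(1/2,\ 1/2\) | 2 | 2 | 2 |
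| \(3/4,\ 1/4\) | 1.866 | 1.826 | 1.600 |
| \(9/10,\ 1/10\) | 1.600 | 1.511 | 1.220 |
| \(1/2,\ 1/3,\ 1/6\) | 2.865 | 2.825 | 2.571 |

**5. CONCLUSION.** For polynomials with only real zeros, we have found the largest multiplicity with which a step is guaranteed not to overshoot a given weighted mean of the zeros. It is \(M_{1/2}\) for Newton's method, \(M_{2/3}\) for Ostrowski's method, and \(M_2\) for every admissible method with \(r\ge2\) constraints in degree at least \(Q+r-1\). These thresholds are best possible among those fixed in advance by the weights and the multiplicities. For particular data a longer step may still be safe. For \(r\ge3\), computing \(S_m\) generally requires solving a nonlinear system, and we have not studied the cost of doing so.
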